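# OQ-SGADMM: Necessary and Sufficient Dual Damping for Non-Convex Decentralized Machine Learning at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized stochastic group ADMM (Q-SGADMM) trains a model over a chain of $N$ workers. It was proposed with a damped dual step and without a convergence theory. In this article, we determine up to absolute constants when it converges on all $L$-smooth non-convex losses. We study a family with penalty $\rho$, dual damping $\alpha$, and an over-relaxation parameter $\gamma\in[1/N,1]$, where $\gamma=1$ is the original algorithm. The convergence region is $\rho\gtrsim LN^2$ and $L^2N^2/(\gamma\rho^2)\lesssim\alpha\lesssim\gamma$, together with accuracy conditions on the local solver and the quantizer that are also tight. Inside this region, with exact or linearized local updates, the workers obey the bound of centralized SGD with step size $1/(\gamma\rho)$, with no additional network term. Outside it, the algorithm fails on noiseless quadratic losses whose sum is strongly convex. Consequently, an undamped dual step forces $\Omega(N^2/\epsilon^2)$ iterations. The choice $\alpha=\gamma=1/N$ needs only $O(N/\epsilon^2+\sigma^2/(N\epsilon^4))$, which matches the lower bound for decentralized stochastic optimization with one gradient and one quantized message per worker and iteration.

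## I. Introduction

Training on edge devices is often limited by communication. Decentralized machine learning (ML) addresses this by replacing the parameter server with short links between nearby workers. The sparsest connected arrangement is a chain, and it is also one of the slowest at spreading information.

Group ADMM (GADMM) [2] splits the chain into heads and tails that update in turn. Q-GADMM [1] additionally sends stochastically quantized model differences. The guarantees for both assume convex losses. For neural networks, Elgabli *et al.* [1] introduced the mini-batch version Q-SGADMM and left its analysis open. They also reported that it converged only after the dual step was multiplied by a small factor, $\alpha=0.01$ for $N=10$ workers. This leaves three questions: when does the algorithm converge, what does damping do, and can a method this simple be optimal?

We answer them for a slightly larger family, *over-relaxed Q-SGADMM (OQ-SGADMM)*, which adds one scalar $\gamma$ and no memory or messages. The mechanism is as follows. Disagreement travels along the chain as a weakly damped wave, and negative curvature feeds this wave unless $\rho\gtrsim LN^2$. Such a large penalty makes the original algorithm slow. Over-relaxing the head and tail updates raises the learning rate by a factor $1/\gamma$ at the same penalty. However, the models then take about $1/\gamma$ iterations to respond to the dual variables, so the dual step must be slowed by the same factor.

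Our contributions are the following.

- We prove convergence for stochastic non-convex losses with a fixed quantizer resolution and inexact local solves. No uniform bound on data heterogeneity is needed (Theorem 1).
- We prove that every condition of Theorem 1 is necessary up to a constant. In particular, $\alpha$ must lie in a window, and too much damping also causes divergence (Theorem 2).
- We show that $\alpha\asymp\gamma\asymp1/N$ attains the optimal iteration complexity, and that omitting either damping or over-relaxation loses a factor $N$ in the deterministic term (Corollary 1).
- We extend the upper bound to Polyak–Łojasiewicz (PL) losses and to other bipartite networks (Theorems 3 and 4).

## II. Related Works

Quantized GADMM was analyzed for convex losses in [1], [3], under the condition that the quantization steps decay. Finite-bit versions of linearly convergent methods appear in [4]. For non-convex losses, primal-dual methods are known to converge when the penalty is large enough [5], including with stochastic gradients [6], and a windowed, quantized group ADMM is studied in [7]. Small dual steps serve as a sufficient condition in [8], [9]. We are not aware of matching necessary conditions on the penalty and the dual step as the network grows.

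Over-relaxation with a two-color ordering goes back to Young [10]. Negative proximal terms in ADMM were studied for convex problems in [11], and over-relaxed ADMM for quadratic consensus in [12]. Our analysis uses frequency-domain gain estimates, in the spirit of [13]. The observation that gradient noise should be measured against the whole spectrum of the network appears in [14], [15].

Lu and De Sa [16] proved that zero-respecting methods need
$$\Omega\big(L\Delta_0N/\epsilon^2+L\Delta_0\sigma^2/(N\epsilon^4)\big)\tag{1}$$
iterations on a chain to reach gradient norm $\epsilon$. Here $\Delta_0$ is the initial optimality gap and $\sigma^2$ is the gradient variance. See [17] for the deterministic case. The bound (1) is attained by methods that accumulate gradients and run an averaging phase between model updates. They match it exactly with finite-time averaging, and up to logarithms with accelerated gossip [16], [18]. Convex counterparts are given in [19], [20].

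Single-loop methods update the model after every gradient and every exchange. They are compared by their *transient time*, the number of iterations after which they match centralized SGD. On a chain, the known bounds are $O(N^7)$ for exact diffusion [21] and $O(N^{11/3})$ for momentum tracking [22], while (1) permits $N^3$. Under the PL condition, [22] gives $O(N^{3/2})$. OQ-SGADMM achieves $O(N^3)$ and $\tilde O(N)$, respectively. To our knowledge, it is the first single-loop method to match (1).

## III. Problem Formulation and Proposed Algorithm

Consider a chain of $N\ge4$ workers, with $N$ even. Odd workers are heads and even workers are tails. Worker $n$ has $D_n\in\{1,2\}$ neighbors and a loss $f_n:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient. The average $F=\frac1N\sum_nf_n$ is bounded below. The augmented Lagrangian is
$$\mathcal L_\rho=\sum_{n=1}^Nf_n(\theta_n)+\sum_{n=1}^{N-1}\Big(\langle\lambda_n,\theta_n-\theta_{n+1}\rangle+\frac\rho2\|\theta_n-\theta_{n+1}\|^2\Big).$$

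Let $\hat\theta_n^k$ be the quantized model of worker $n$ at iteration $k$, and let $\hat\theta^k_{\rm av}$ be the average over workers. We measure the error and the initial gap by
$$\mathcal E_k=\frac1N\sum_n\mathbb E\Big[\|\nabla F(\hat\theta_n^k)\|^2+L^2\|\hat\theta_n^k-\hat\theta_{\rm av}^k\|^2\Big],$$
$$\Delta=F(0)-\inf F+\frac1{2LN}\sum_n\|\nabla f_n(0)\|^2.$$
For nonnegative losses, $\Delta\le2F(0)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants.

At iteration $k$, worker $n$ draws a mini-batch loss $f_n^k$, whose gradient at $\hat\theta_n^k$ is $g_n^k=\nabla f_n(\hat\theta_n^k)+\xi_n^k$. Given the past, $\xi_n^k$ has mean zero and $\mathbb E\|\xi_n^k\|^2\le\sigma^2$. To define the past, simultaneous updates are put in any fixed order.

### A. Stochastic Quantization

We allow any quantizer that satisfies, given the past and its input $a$,
$$\mathbb E\,Q(a)=a,\qquad\mathbb E\|Q(a)-a\|^2\le\nu\|a\|^2.\tag{2}$$
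The quantizer of [1] sends $\|a\|_\infty$ and rounds each coordinate at random to one of $2^b$ equally spaced levels in $[-\|a\|_\infty,\|a\|_\infty]$. It satisfies (2) with $\nu=d/(2^b-1)^2$, and it is exact when $d=1$.

### B. OQ-SGADMM Operations

Throughout, $\rho\ge4L$, $0<\alpha\le1$, $1/N\le\gamma\le1$, and $\lambda_0=\lambda_N=0$. The local problem of worker $n$ is
$$\min_\theta\ f_n^k(\theta)+\langle\lambda_n^k-\lambda_{n-1}^k,\theta\rangle+\frac\rho2\sum_{n'\sim n}\|\theta-\hat\theta_{n'}\|^2-\frac{(1-\gamma)\rho D_n}{4}\|\theta-\hat\theta_n^k\|^2.\tag{3}$$
Here $\hat\theta_{n'}$ is the latest model of a neighbor: $\hat\theta_{n'}^k$ if $n$ is a head, and $\hat\theta_{n'}^{k+1}$ if $n$ is a tail. For $\gamma=1$, this is the local problem of Q-SGADMM.

Linearizing $f_n^k$ at $\hat\theta_n^k$ gives the step
$$v_n^k=-\frac{2}{(1+\gamma)\rho D_n}\Big(g_n^k+\lambda_n^k-\lambda_{n-1}^k+\rho\sum_{n'\sim n}(\hat\theta_n^k-\hat\theta_{n'})\Big).\tag{4}$$
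A local solver has *accuracy* $q\in[0,1]$ if it returns
$$\theta_n^{k+1}=\hat\theta_n^k+v_n^k+r_n^k,\qquad\|r_n^k\|\le q\|v_n^k\|.\tag{5}$$
The error $r_n^k$ may depend arbitrarily on the past and on the current mini-batch. Three examples are relevant.

- The *linearized solver* has $q=0$.
- If $f_n^k$ is $L$-smooth, the *exact solver* has accuracy $4L/\rho$. Indeed, its step $a$ satisfies $\|a-v_n^k\|\le(2L/\rho)\|a\|$.
- Under the same assumption, any routine that starts at $\hat\theta_n^k$ and multiplies the distance to the exact solution by at most $q_0$ satisfies (5) with $q=2q_0+4L/\rho$.

The quantized models and the dual variables are updated by
$$\hat\theta_n^{k+1}=\hat\theta_n^k+Q(\theta_n^{k+1}-\hat\theta_n^k),\qquad\lambda_n^{k+1}=\lambda_n^k+\alpha\rho(\hat\theta_n^{k+1}-\hat\theta_{n+1}^{k+1}).\tag{6}$$

> **Algorithm 1: OQ-SGADMM**
>
> Initialize $\hat\theta_n^0=0$ and $\lambda_n^0=0$. For $k=0,1,\dots$:
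> 1. **Heads, in parallel:** compute (5), quantize the step, and send it to the neighboring tails.
> 2. **Tails, in parallel:** do the same, using the new head models.
> 3. **All workers:** update the dual variables locally by (6).

## IV. Convergence Analysis

We first write the algorithm as a linear system driven by gradients and errors. Stack the models as $x^k=(\hat\theta_n^k)_n$. For stacked vectors, use the weights $\pi_n=D_n/(2N-2)$, the norm $\|x\|^2=\sum_n\pi_n\|x_n\|^2$, and the mean $\bar x=\sum_n\pi_nx_n$.

Let $P$ replace each entry by the average of its neighbors. It is self-adjoint for these weights. Write $P=P_h+P_t$, where $P_h$ keeps the rows of the heads and $P_t$ keeps those of the tails, and set $A=I-P$. Let $e_n^k=\hat\theta_n^{k+1}-\theta_n^{k+1}$ and $y_n^k=(\lambda_n^k-\lambda_{n-1}^k)/(\rho D_n)$. For any sequence, write $\dot x^k=x^{k+1}-x^k$. Then (4)–(6) become
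$$\Big(\frac{1+\gamma}2I-P_t\Big)\dot x^k+Ax^k+y^k=u^k,\qquad y^{k+1}=y^k+\alpha Ax^{k+1},\tag{7}$$
with $x^0=y^0=0$ and
$$u_n^k=-\frac{g_n^k}{\rho D_n}+\frac{1+\gamma}2(r_n^k+e_n^k).\tag{8}$$

Define a virtual central model $\bar\theta^k$ and the deviation $w^k$ from it by
$$\bar\theta^0=0,\qquad\bar\theta^{k+1}=\bar\theta^k+\frac2\gamma\bar u^k,\qquad w_n^k=x_n^k-\bar\theta^k.\tag{9}$$
Apart from $r$ and $e$, the model $\bar\theta^k$ moves against the average of the $g_n^k$ with step size
$$\eta=\frac{N}{(N-1)\gamma\rho}.$$

Fix a horizon $K$, write $[a]=\sum_{k<K}\mathbb E\|a^k\|^2$, and put
$$\Lambda=N^2+\frac N{\sqrt{\alpha\gamma}},\qquad\Gamma=\frac1\gamma+N\sqrt{\frac\alpha\gamma}.$$
The following lemma bounds the response of the chain to arbitrary, uncorrelated and slowly varying inputs.

**Lemma 1.** *Let $\alpha\le\gamma$, and let $x$ and $w$ be generated by (7) and (9) from any square-integrable input $u$.*

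*(i) We have $[w]\lesssim\Lambda^2[u]$ and $[\dot x]\lesssim\Gamma^2[u]$.*

*(ii) If $\mathbb E\langle u_n^k,u_{n'}^{k'}\rangle=0$ whenever $(n,k)\ne(n',k')$, then $[w]\lesssim(N/\gamma)[u]$ and $[\dot x]\lesssim[u]/\gamma$.*

*(iii) We have*
$$[w]\lesssim\gamma\Lambda^3\,\mathbb E\|u^0\|^2+\gamma^2\Lambda^4[\dot u],\qquad[\dot x]\lesssim\frac{N^2}\gamma\mathbb E\|u^0\|^2+\Lambda^2[\dot u]+\frac{[\bar u]}{\gamma^2}.$$

Lemma 1 is proved in Appendix A. It leads to the sufficient conditions.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that*
$$\rho\ge CLN^2,\qquad\frac{CL^2N^2}{\gamma\rho^2}\le\alpha\le\gamma,\qquad\alpha q^2N^2\le\frac\gamma C,\qquad\max\{q,\nu\}\le\frac\gamma C.\tag{10}$$
*Then, for every $K\ge1$,*
$$\frac1K\sum_{k<K}\mathcal E_k\lesssim\frac{\Delta}{\eta K}+\frac{L\eta\sigma^2}{N}+\frac{q^2\sigma^2}\gamma.\tag{11}$$
*For the linearized and exact solvers, the conditions on $q$ follow from the others, and the last term of (11) can be dropped.*

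The proof is in Appendix B. The first two terms of (11) are the standard bound for centralized SGD with step size $\eta$ and $N$ gradients per step. The next theorem is the converse.

**Theorem 2.** *There is an absolute constant $c_\star>0$ with the following property. Suppose that one of the following holds:*

- *(a) $\alpha\ge3\gamma$;*
- *(b) $\alpha\le L^2N^2/(12\gamma\rho^2)$;*
- *(c) $\rho\le c_\star LN^2$;*
- *(d) $\alpha q^2N^2\ge\gamma/c_\star$;*
- *(e) $\max\{q,\nu\}\ge\gamma$.*

*Then there are $L$-smooth quadratic losses with $d\le2$, $\sigma=0$ and $F$ strongly convex, a solver satisfying (5), and a quantizer satisfying (2), for which $\mathcal E_k\not\to0$. In cases (a)–(d), $\limsup_k\mathcal E_k^{1/k}>1$. In cases (a)–(c), one can take $d=1$, the quantizer of [1], and either the linearized or the exact solver.*

The proof is in Appendix C.

## V. Sensitivity Analysis

This section draws the consequences of Theorems 1 and 2. Proofs are in Appendices D–F.

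*a) Impact of $\alpha$.* Consider the original algorithm, $\gamma=1$. With exact local solves, no damping lowers the required penalty below order $LN^2$, and damping below $\alpha\asymp N^{-2}$ raises it. With inexact solves, damping becomes necessary. At $\rho\asymp LN^2$, the window is
$$N^{-2}\lesssim\alpha\lesssim\min\{1,(qN)^{-2}\}.$$
For a small constant $q$, this leaves only $\alpha\asymp N^{-2}$. That is consistent with the choice in [1], where the local problems were solved by ten Adam steps. The theorem concerns the worst solver of a given accuracy, however, and makes no specific claim about Adam.

Combined with over-relaxation, damping also buys speed.

**Corollary 1.** *Use the linearized or exact solver, and the quantizer of [1] with $b=\frac12\log_2(d/\gamma)+O(1)$ bits.*

*(i) Let $\alpha=\gamma=1/N$. A suitable $\rho$ gives $\frac1K\sum_{k<K}\mathcal E_k\le\epsilon^2$ for*
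$$K=O\Big(1+\frac{NL\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{N\epsilon^4}\Big).$$

*(ii) For $\gamma=1$ and $N^{-2}\le\alpha\le1$, the same holds with $N^2L\Delta/\epsilon^2$ as the middle term.*

*(iii) Suppose that $(\rho,\alpha,\gamma)$ gives $\mathcal E_k\to0$ on every noiseless instance. Then the worst-case number of iterations to reach $\mathcal E_k<\epsilon^2$ is $\Omega(\gamma\rho\Delta/\epsilon^2)$ for $\epsilon^2\le L\Delta/6$. This is $\Omega(N^2L\Delta/\epsilon^2)$ if $\alpha=1$ or $\gamma=1$. It can be $O(NL\Delta/\epsilon^2)$ only if $\alpha\asymp\gamma\asymp1/N$ and $\rho\asymp LN^2$.*

With the linearized solver, part (i) uses the same gradient oracle as (1), and it matches (1) whenever $\Delta\lesssim\Delta_0$.

*b) Impact of the number of workers.* Corollary 1 gives transient times $O(N^5)$ for Q-SGADMM and $O(N^3)$ for OQ-SGADMM. The PL condition shortens the latter further.

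**Theorem 3.** *Let $\alpha=\gamma=1/N$ and $q\le4L/\rho$, and let (10) hold with a sufficiently large absolute constant $C$. Suppose that $\|\nabla F\|^2\ge2m(F-\inf F)$ with $0<m\le L$. For $K\ge1/(m\eta)$, draw $n$ uniformly, and draw $k<K$ with probability proportional to $(1-m\eta/4)^{-k}$. Then*
$$\mathbb EF(\hat\theta_n^k)-\inf F\lesssim\Delta e^{-m\eta K/4}+\frac{L\eta\sigma^2}{mN}.$$

Step sizes up to order $1/(LN)$ are allowed. Hence the centralized rate $\tilde O(L\sigma^2/(m^2NK))$ holds after $\tilde O(NL/m)$ iterations. In its dependence on $N$, this is the time a message takes to cross the chain.

*c) Impact of the topology.* With one dual variable per link, (7) holds on any connected bipartite graph, with $\pi_n$ proportional to the degree. Let $\mu$ be the smallest positive eigenvalue of $A$. For an orthonormal eigenbasis $\phi_j$ with eigenvalues $\mu_j$, let
$$\Theta=\max_n\sum_{\mu_j>0}\phi_j(n)^2/\mu_j.$$
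This is at most the maximal hitting time of the random walk on the graph [23].

**Theorem 4.** *Consider a connected bipartite graph with $N\ge4$ workers, and let all constants depend on its maximum degree. Suppose that $\sqrt\mu\le\gamma\le1$ and that (10) holds with $\mu^{-1/2}$ in place of $N$. Then (11) holds with $\eta\asymp1/(\gamma\rho)$ and with its second term multiplied by $1+L\Theta/\rho$.*

Take $\alpha=\gamma=\sqrt\mu$ and $q=0$. For $\sigma=0$, this gives $O(L\Delta/(\sqrt\mu\,\epsilon^2))$ iterations. For $\sigma>0$, it gives Corollary 1(i) with $\sqrt\mu\,\Theta$ in place of $N$ in the middle term. On a square grid, $\sqrt\mu\,\Theta=O(\sqrt N\log N)$, which is the diameter up to one logarithm.

## VI. Conclusion

This article determined the convergence region of Q-SGADMM and its over-relaxed extension for smooth non-convex learning on a chain. Dual damping is needed to tolerate inexact local solves and to permit over-relaxation, and the latter gives the optimal rate. The boundaries of the region are matched only up to constants, and the converse is proved only for the chain. The exact constants, and the behavior of particular adaptive solvers, remain open.

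## VII. Appendices

### A. Proof of Lemma 1

The system acts on each model coordinate separately, so we take $d=1$. Let $X(z)=\sum_kx^kz^{-k}$, define $U(z)$ likewise, and put $J=P_h-P_t$, which is skew-adjoint. Then (7) reads $M(z)X=U$, where
$$M(z)=\frac{z-1}2B,\qquad B=\gamma I+J+\psi A,\qquad\psi=s+\frac\alpha2(s^2-1),\qquad s=\frac{z+1}{z-1}.\tag{12}$$
The transfer function from $u$ to $\dot x$ is $2B^{-1}$. Let $W$ denote the one from $u$ to $w$.

**Step 1: Blocks.** The vectors $\varphi_j(n)=\cos\frac{\pi j(n-1)}{N-1}$, for $0\le j<N$, are eigenvectors of $P$ with eigenvalues $c_j=\cos\frac{\pi j}{N-1}$. For $0\le j<N/2$, the restrictions of $\varphi_j$ to the heads and to the tails have equal norms. They span a plane that is invariant under $P_h$ and $P_t$, which we call block $j$. The blocks are orthogonal and span the whole space.

Write $c=c_j$ and $S=\sqrt{1-c^2}$, so that $S\ge2j/N$. On block $j$,
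$$B=\begin{pmatrix}\gamma+\psi&-c(\psi-1)\\-c(\psi+1)&\gamma+\psi\end{pmatrix},\qquad\mathcal D:=\det B=(\gamma+\psi)^2-c^2(\psi^2-1).\tag{13}$$
For $j\ge1$, we have $W=M^{-1}$ on block $j$.

**Step 2: Poles.** Note that $|z|<1$ if and only if $\operatorname{Re}s<0$. The solutions of $\psi(s)=-p_0\pm i\tau_0$ are
$$s=\big(-1\pm\sqrt{1+\alpha^2+2\alpha\psi}\big)/\alpha.$$
Also, $\operatorname{Re}\sqrt\zeta<1$ if and only if $(\operatorname{Im}\zeta)^2<4(1-\operatorname{Re}\zeta)$. Hence both solutions have negative real part if
$$p_0>\tfrac\alpha2(1+\tau_0^2),\tag{14}$$
and one has positive real part if the inequality is strictly reversed.

If $S>\gamma$, the zeros of $\mathcal D$ have
$$p_0=\gamma/S^2,\qquad1+\tau_0^2=(1-c^2\gamma^2/S^2)/S^2,\tag{15}$$
so (14) holds for $\alpha\le\gamma$. If $S\le\gamma$, the zeros are real. They satisfy $p_0>\gamma/2$, because $\mathcal D=S^2\psi^2+c^2+\gamma(2\psi+\gamma)>0$ for real $\psi\ge-\gamma/2$. Thus (14) holds again.

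For $j\ge1$, we have $B^{-1}=O((z-1)^2)$ as $z\to1$. Therefore $B^{-1}$, $W$ and $W/(z-1)$ are analytic on $|z|\ge1$, including at infinity.

For $z=e^{i\vartheta}$ with $0<\vartheta\le\pi$, put
$$t=\sin\frac\vartheta2,\qquad\tau=\cot\frac\vartheta2,\qquad p=\frac\alpha{2t^2},\qquad R^2=t^{-2}+p^2=p\Big(p+\frac2\alpha\Big).$$
Then $|z-1|=2t$, $\psi=-p-i\tau$, and $R^2=1+|\psi|^2$. The adjugate formula gives $\|B^{-1}\|\lesssim R/|\mathcal D|$.

We will show that, on every block,
$$\|W\|\lesssim\min\{\Lambda,\gamma\Lambda^2t\},\qquad\|B^{-1}\|\lesssim\Gamma,\tag{16}$$
$$\int_0^\pi\|W\|^2d\vartheta\lesssim\frac{N^2}{\gamma(1+j)^2},\qquad\int_0^\pi\|B^{-1}\|^2d\vartheta\lesssim\begin{cases}1/\gamma,&j\ge1,\\N/\gamma,&j=0.\end{cases}\tag{17}$$

**Step 3: Pointwise bounds for $j\ge1$.** Put $a=S^2p-\gamma$ and $\Omega=\gamma(p+2/\alpha)-1-\gamma^2$. Expanding (13) gives
$$\mathcal D=a(p-2/\alpha)-\Omega+2i\tau a.$$
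Since $p\ge\alpha/2$ and $\alpha\le\gamma\le1$, we have $\gamma(p+2/\alpha)\ge2+\gamma^2/2\ge\frac54(1+\gamma^2)$. Hence
$$\Omega\ge\tfrac\gamma5(p+2/\alpha).\tag{18}$$

First let $\tau\ge1/4$, so that $\tau\asymp1/t$.

- If $|a|\le\gamma/10$, then $|\operatorname{Re}\mathcal D|\ge\frac\gamma{10}(p+2/\alpha)\ge\gamma/(5t)$.
- If $|a|>\gamma/10$, then $|\operatorname{Im}\mathcal D|=2\tau|a|\ge2\tau(\gamma+S^2p)/21$.

In both cases $|\mathcal D|\gtrsim(\gamma+S^2p)/t$. Therefore
$$\|W\|=\frac{\|B^{-1}\|}t\lesssim\frac{t+\alpha}{\gamma t^2+\alpha S^2}.\tag{19}$$

Next let $\tau\le1/4$, so that $t\asymp1$ and $p\le17\gamma/32$.

- If $c\ge1/2$, then $\operatorname{Re}\mathcal D=(\gamma-p)^2+c^2(1-p^2)-S^2\tau^2\ge1/10$, and so $\|B^{-1}\|\lesssim1$.
- If $c<1/2$, the Hermitian part $\gamma I-pA$ of $B$ has its eigenvalues in $[\gamma/5,\gamma]$. The skew-Hermitian part $J-i\tau A$ has singular values $|\cos\frac\vartheta2\pm c|/t$. Hence the least singular value of $B$ is at least $\max\{\gamma/5,\ |\cos\frac\vartheta2-c|-\gamma\}$.

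Thus (19) also holds for $\tau\le1/4$. Since $\cos\frac\vartheta2$ has derivative of order one in this range, we also obtain
$$\int_{\tau\le1/4}\|B^{-1}\|^2d\vartheta\lesssim1/\gamma.\tag{20}$$

Now (19), $S\ge1/N$ and the AM–GM inequality give $\|W\|\lesssim\Lambda$ and $\|B^{-1}\|\lesssim\Gamma$. It remains to show $\|W\|\lesssim\gamma\Lambda^2t$.

- If $S^2p<8\gamma$, then $t>\frac S4\sqrt{\alpha/\gamma}\ge1/(4\gamma\Lambda)$, and the claim follows from $\|W\|\lesssim\Lambda$.
- If $S^2p\ge8\gamma$, then $S^2R^2\ge16$ and $|\mathcal D|\ge S^2R^2-2\gamma R-2\ge S^2R^2/2$. Hence $\|W\|\lesssim1/(tS^2R)\le2t/(\alpha S^2)\le2\gamma\Lambda^2t$.

This proves (16).

**Step 4: Integral bounds for $j\ge1$.** The function $G=(\psi^2-1)/\mathcal D$ is analytic on $|z|\ge1$. It has an expansion $G=\sum_{k\ge1}G_kz^{-k}$ with real, geometrically decaying coefficients. Evaluating at $z=1$ and expanding at infinity give
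$$\sum_kG_k=\frac1{S^2},\qquad G_1=\frac{4(1+\alpha)}{(1+\gamma)^2}\le8.$$

The term of (13) that contains $c^2$ cancels in the following expression:
$$\operatorname{Im}\big[\mathcal D\,\overline{(\psi^2-1)}\big]=\operatorname{Im}\big[(\gamma+\psi)^2(\bar\psi^2-1)\big]=2\tau\big(\gamma R^2-(1+\gamma^2)p\big)=2\tau p\,\Omega.$$
By (18),
$$\sum_kG_k\sin k\vartheta=-\operatorname{Im}G\ge\frac{2\gamma\tau R^2}{5|\mathcal D|^2}\gtrsim\gamma\tau\|B^{-1}\|^2.$$
Integrate this inequality against $\tau$, using $\int_0^\pi\sin k\vartheta\cot\frac\vartheta2\,d\vartheta=\pi$. Then integrate it against $\sin\vartheta=2\tau t^2$. We obtain
$$\int_0^\pi\tau^2\|B^{-1}\|^2d\vartheta\lesssim\frac1{\gamma S^2},\qquad\int_0^\pi\tau^2t^2\|B^{-1}\|^2d\vartheta\lesssim\frac1\gamma.$$
These give (17) on the range $\tau\ge1/4$, where $\tau t\asymp1$. The remaining range is covered by (20).

**Step 5: Block $0$.** This step uses only $\alpha\le\min\{1,3\gamma\}$. Here $\mathcal D=2\gamma\psi+1+\gamma^2$. Its zero has $p_0\ge1$ and $\tau_0=0$, so (14) holds.

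Let $x_h$ and $x_t$ be the weighted means of the heads and of the tails. Adding the rows of (13) shows that
$$\bar\theta=\frac{(1+\gamma)x_t-(1-\gamma)x_h}{2\gamma}.$$
Inverting (13) gives
$$X_t-X_h=\frac2{z-1}\cdot\frac{(1-\gamma)U_h+(1+\gamma)U_t}{\mathcal D}.$$
Both $x_h-\bar\theta$ and $x_t-\bar\theta$ are multiples of $x_t-x_h$, with coefficients of modulus at most $1/\gamma$. Hence $\|W\|\lesssim1/(\gamma t|\mathcal D|)$. Moreover, $B^{-1}$, $W$ and $W/(z-1)$ are again analytic on $|z|\ge1$.

On the unit circle,
$$\mathcal D=k_0-\alpha\gamma\tau^2-2i\gamma\tau,\qquad k_0=1+\gamma^2-\alpha\gamma\ge3/4.$$
Considering the cases $\alpha\gamma\tau^2\le1/4$ and $\alpha\gamma\tau^2>1/4$ shows that $|\mathcal D|\ge1/2$. Since $2\gamma|\psi|\le|\mathcal D|+2$, we get $\gamma R\lesssim|\mathcal D|$. Thus
$$\|B^{-1}\|\lesssim1/\gamma,\qquad\|W\|\lesssim\gamma^{-2}\min\{1,t/\alpha\}.\tag{21}$$
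Finally, $d\vartheta/t^2=2|d\tau|$, and
$$\int_{-\infty}^\infty\frac{d\tau}{(k_0-\alpha\gamma\tau^2)^2+4\gamma^2\tau^2}=\frac\pi{2\gamma k_0}.$$
Hence $\int_0^\pi\|W\|^2d\vartheta\lesssim\gamma^{-3}$. Since $\gamma\ge1/N$, (16) and (17) follow.

**Step 6: Conclusion.** By causality, inputs may be truncated at time $K$. Part (i) follows from (16) and Parseval's identity.

In part (ii), the expected squared responses to the entries $u_n^k$ add. The normalized cosines are bounded, so a unit vector supported on one worker has squared projection $O(1/N)$ on each block. Summing (17) over $j$ with these weights gives the factors $N/\gamma$ and $1/\gamma$.

For part (iii), write $U=(zu^0+\dot U)/(z-1)$, where $\dot U$ is the transform of $\dot u$. By (16),
$$\|W/(z-1)\|\lesssim\min\{\gamma\Lambda^2,\Lambda/t\},$$
and the square of the right side has integral $O(\gamma\Lambda^3)$. This bounds $[w]$. The transform of $\dot w$ is $W(zu^0+\dot U)$, and $\dot x_n=\dot w_n+2\bar u/\gamma$. The bound on $[\dot x]$ then follows from (16) and (17). ∎

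### B. Proof of Theorem 1

Let $\delta=2/\sqrt C$. By (10), each of $L\Lambda/\rho$, $q\Gamma$ and $\nu/\gamma$ is at most $\delta$. The hidden constants below do not depend on $\delta$. All second moments are finite, by induction on $k$.

To handle heterogeneity, we compare the local gradients with their values at a slowly moving point. Let $\beta=1/(\gamma\Lambda)\le1$, and define
$$\tilde\theta^0=0,\qquad\tilde\theta^{k+1}=\tilde\theta^k+\beta(\bar\theta^k-\tilde\theta^k).$$
Split (8) as $u=u_1+u_2+u_3$, where
$$u_{1,n}^k=-\frac{\nabla f_n(x_n^k)-\nabla f_n(\tilde\theta^k)}{\rho D_n}+\frac{1+\gamma}2r_n^k,$$
$$u_{2,n}^k=-\frac{\xi_n^k}{\rho D_n}+\frac{1+\gamma}2e_n^k,\qquad u_{3,n}^k=-\frac{\nabla f_n(\tilde\theta^k)}{\rho D_n}.$$
The entries of $u_2$ are martingale differences in the order of the updates, so they are uncorrelated. Put $\kappa=L/(\gamma\rho N)$ and
$$\mathsf G=[\nabla F(\bar\theta)],\quad\mathsf W=L^2[w],\quad\mathsf Y=L^2[\bar\theta-\tilde\theta],\quad\mathsf V=\rho^2[v],\quad\mathsf S=\rho^2[u_2],$$
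$$\mathsf B=\mathsf W+\mathsf Y+q^2\mathsf V,\qquad\mathsf T=\mathsf G+\mathsf B+\gamma\rho\Delta.$$
Smoothness, (2) and (5) give
$$\begin{gathered}\rho^2[u_1]\lesssim\mathsf B,\qquad\mathsf S\lesssim K\sigma^2+\nu\mathsf V,\\\rho^2\|u_3^0\|^2\lesssim L\Delta,\qquad\rho^2[\dot u_3]\le\beta^2\mathsf Y,\qquad\rho^2[\bar u_3]\lesssim\mathsf G+\mathsf Y.\end{gathered}\tag{22}$$

*Descent.* By (9),
$$\bar\theta^{k+1}=\bar\theta^k-\eta\big(\nabla F(\bar\theta^k)+a^k+\zeta^k\big),$$
where
$$a^k=\nabla F(\tilde\theta^k)-\nabla F(\bar\theta^k)-\frac{2\bar u_1^k}{\gamma\eta},\qquad\zeta^k=-\frac{2\bar u_2^k}{\gamma\eta}.$$
We have $[a]\lesssim\mathsf B$. The $\zeta^k$ are martingale differences with $[\zeta]\lesssim\mathsf S/N$. Since $L\eta\le L\eta/\beta\lesssim\delta$, smoothness gives, for small $\delta$,
$$\mathbb EF(\bar\theta^{k+1})\le\mathbb E\Big[F(\bar\theta^k)-\frac\eta4\|\nabla F(\bar\theta^k)\|^2+\eta\|a^k\|^2+2L\eta^2\|\zeta^k\|^2\Big].\tag{23}$$
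Summing over $k$ yields
$$\mathsf T\lesssim\gamma\rho\Delta+\mathsf B+\kappa\mathsf S.\tag{24}$$

*Deviations.* We have
$$\bar\theta^{k+1}-\tilde\theta^{k+1}=(1-\beta)(\bar\theta^k-\tilde\theta^k)+(\bar\theta^{k+1}-\bar\theta^k).$$
This recursion multiplies $[\,\cdot\,]$ by at most $\beta^{-2}$ for arbitrary inputs, and by at most $\beta^{-1}$ for uncorrelated inputs. Hence
$$\mathsf Y\lesssim L^2\eta^2\Big(\frac{\mathsf G+\mathsf B}{\beta^2}+\frac{\mathsf S}{\beta N}\Big)\lesssim\delta^2\mathsf T+\kappa\mathsf S.\tag{25}$$

Apply parts (i), (ii) and (iii) of Lemma 1 to $u_1$, $u_2$ and $u_3$, respectively, and use (22). Since $LN^2\le\rho$,
$$\mathsf W\lesssim\frac{L^2}{\rho^2}\Big(\Lambda^2\mathsf B+\frac N\gamma\mathsf S+\gamma\Lambda^3L\Delta+\Lambda^2\mathsf Y\Big)\lesssim\delta^2\mathsf T+\kappa\mathsf S,\tag{26}$$
$$\rho^2[\dot x]\lesssim\Gamma^2\mathsf B+\frac{\mathsf S}\gamma+\frac{N^2L\Delta}\gamma+\frac{\mathsf G+\mathsf Y}{\gamma^2}\lesssim\Gamma^2\mathsf T+\frac{\mathsf S}\gamma.\tag{27}$$

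*Combining the bounds.* Since $v=\dot x-r-e$, we have $\mathsf V\lesssim\rho^2[\dot x]+(q^2+\nu)\mathsf V$. Insert (27) and (22). For small $\delta$, the terms in $\mathsf V$ on the right can be absorbed, which gives
$$\mathsf V\lesssim\Gamma^2\mathsf T+K\sigma^2/\gamma,\qquad\mathsf S\lesssim K\sigma^2+\nu\Gamma^2\mathsf T.$$
As $\Gamma\le2N$, we have $\kappa\nu\Gamma^2\lesssim\delta$. Together with (25) and (26), this yields
$$\mathsf B+\kappa\mathsf S\lesssim\delta\mathsf T+K\sigma^2(\kappa+q^2/\gamma).$$
Insert this in (24) and take $C$ large. Then
$$\mathsf T\lesssim\gamma\rho\Delta+K\sigma^2(\kappa+q^2/\gamma).$$
Since $\sum_{k<K}\mathcal E_k\lesssim\mathsf G+\mathsf W$, this proves (11).

If $q\le4L/\rho$, then $q\le4/(CN^2)$. The conditions on $q$ follow from $N\ge4$, $\alpha\le\gamma$ and $\gamma\ge1/N$. Moreover, $q^2/\gamma\lesssim\kappa$. ∎

### C. Proof of Theorem 2

For cases (a)–(d), take $f_n(\theta)=\frac{h_n}2\|\theta\|^2+\rho D_n\langle\ell_n,\theta\rangle$ and exact messages. Put $H=\operatorname{diag}(h_n/(\rho D_n))$. Then
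$$\big(M(z)+z^\iota H\big)X(z)=-\frac z{z-1}\,\ell,$$
where $\iota=0$ for the linearized solver and $\iota=1$ for the exact solver.

Suppose that this matrix is singular at some $z$ with $|z|>1$. Then for some $\ell$, the series $X$ is not analytic throughout $|z|>1$, and so $\limsup_k\|x^k\|^{1/k}>1$. Zeros of the determinant move continuously with $H$. It therefore suffices to find such a $z$ when $\sum_nh_n=0$ and $|h_n|\le L$. Slightly increasing the smallest $h_n$ then makes $F$ strongly convex.

**Case (a).** Take $H=0$ and block $j=N/2-1$, for which $c\le1/2$. Since $\gamma\le1/3$, we have $S>\gamma$ and
$$\tfrac\alpha2(1-c^2\gamma^2/S^2)\ge\tfrac32\gamma\cdot\tfrac{26}{27}>\gamma.$$
By (15), the inequality (14) is strictly reversed.

**Case (b).** Let $h_n=L$ for $n\le N/2$, and $h_n=-L$ otherwise. With $z=1+\delta$,
$$M(z)=\frac\delta2(\gamma I+J)+\Big(\frac\alpha\delta+1+\alpha+\frac\delta2\Big)A.\tag{28}$$
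Let $\delta\downarrow0$ with all other parameters fixed. The compression of $M+z^\iota H$ to $\mathbf 1^\perp$ is $\frac\alpha\delta(A+o(1))$, so its determinant is positive. Since $\langle\mathbf 1,H\mathbf 1\rangle=0$, the Schur complement on $\mathbf 1$ is
$$\delta\Big(\frac\gamma2-\frac1\alpha\langle H\mathbf 1,A^{-1}H\mathbf 1\rangle\Big)+o(\delta).$$
A solution of $Ax=H\mathbf 1$ satisfies $x_n-x_{n+1}=(h_1+\dots+h_n)/\rho$. Therefore
$$\langle H\mathbf 1,A^{-1}H\mathbf 1\rangle=\frac{L^2\sum_{n<N}\min\{n,N-n\}^2}{2(N-1)\rho^2}=\frac{L^2N(N^2+2)}{24(N-1)\rho^2}>\frac{\alpha\gamma}2.$$
Thus $\det(M+z^\iota H)<0$ for real $z$ just above $1$.

As $z\to\infty$, the matrix divided by $z$ tends to $\frac{1+\gamma}2I-P_t+\iota H$. With the heads listed first, this is triangular with positive diagonal. Hence the determinant vanishes at some real $z>1$.

**Case (c).** We may assume that (a) and (b) fail. Let $\mu_j=1-c_j$ for $0\le j<N$, and put
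$$\mu=\mu_1\asymp N^{-2},\qquad\varepsilon=\sqrt{\mu/(\alpha\gamma)}.$$
The failure of (b), together with (c), gives $\varepsilon\lesssim c_\star$.

Take $H=-8\mu\operatorname{diag}(\varphi_2)$. Then $\sum_nh_n=0$, and $|h_n|\le16\rho\mu<L$ for small $c_\star$. The unit vector $\sqrt2\varphi_1$ has entrywise square $1+\varphi_2$. In the orthonormal eigenbasis of $A$, indexed by $j$, we therefore have $H_{11}=-4\mu$.

For complex $\zeta$ with $|\zeta|\le4$, put
$$\delta=i\sqrt{2\alpha\mu/\gamma}+\mu\zeta/\gamma=\sqrt2\,i\alpha\varepsilon\,(1+O(\varepsilon)).$$
Then $\gamma\delta/2+\alpha\mu/\delta=\mu\zeta(1+O(\varepsilon))$. By (28),
$$M_{jj}=\frac\alpha\delta(\mu_j-\mu)+\mu\zeta(1+O(\varepsilon))+\mu_j\Big(1+\alpha+\frac\delta2\Big).$$
Since $\mu_0=0$ and $\mu_2\ge3\mu$, it follows that $|M_{jj}|\gtrsim(\mu_j+\mu)/\varepsilon$ for $j\ne1$.

Let $T=(A+\mu I)^{-1/2}$. Then $\|THT\|\le8$. The operator $J$ couples only the eigenvalues $\mu_j$ and $2-\mu_j$, one of which is at least $1$. Hence
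$$\|\delta\,TJT\|\le|\delta|/\sqrt\mu\lesssim\sqrt{\alpha/\gamma}\lesssim1.$$
Thus $T(M+z^\iota H)T$ is a diagonal matrix plus a matrix of norm $O(1)$, and its diagonal entries with $j\ne1$ have modulus $\gtrsim1/\varepsilon$. For small $c_\star$, its Schur complement at $j=1$ is therefore analytic in $\zeta$ and equals
$$\tfrac12(\zeta+\alpha-3)+O(\varepsilon).$$
By Rouché's theorem, it has a zero in the disc $|\zeta-(3-\alpha)|<1$. At this zero $\operatorname{Re}\zeta>0$, so $\operatorname{Re}z>1$.

**Case (d).** We may assume that $\alpha<3\gamma$. Take $H=0$, identify $\mathbb R^2$ with $\mathbb C$, and let the solver return the step $\chi v_n^k$, where $\chi=(1+\gamma)/(1+\gamma')$. This satisfies (5) for every complex $\gamma'$ with $|\gamma'-\gamma|\le q/2$. Its effect is to replace $\gamma$ by $\gamma'$ in (12).

With $\mu$ as in case (c), choose $z$ on the unit circle such that $p=\gamma/\mu$. This is possible because $\gamma/\mu\ge2\gamma>\alpha/2$. Block $1$ is singular for
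$$\gamma'=-\psi+c_1\sqrt{\psi^2-1}.$$
One of the two square roots is within $1/|\psi|$ of $\psi$. For that root, $\gamma'=\gamma+i\mu\tau+O(1/p)$. Hence
$$|\gamma'-\gamma|\le\sqrt{2\mu\gamma/\alpha}+\mu/\gamma\lesssim\sqrt{\gamma/\alpha}\,/N.$$
By (d), this is less than $q/2$ when $c_\star$ is small. By continuity, the same holds after moving $z$ slightly outside the unit circle.

**Case (e).** Take $d=1$ and $f_n(\theta)=\frac L2(\theta-1)^2$. Arrange that $\dot x_n^k=\chi v_n^k$ in one of two ways.

- If $q\ge\gamma$, let the solver produce $\chi=1+\gamma$.
- If $\nu\ge\gamma$, let the quantizer produce $\chi=1\pm\sqrt\gamma$, with independent uniform signs.

By (4), the update of worker $n$ changes $\mathcal L_\rho(\hat\theta,\lambda)$ by at least
$$\tfrac12\rho D_n(v_n^k)^2\big(\chi^2-(1+\gamma)\chi\big),$$
which has conditional mean zero in both cases. The dual update cannot decrease $\mathcal L_\rho$. Thus $\mathbb E\mathcal L_\rho\ge NL/2$ at all times.

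Suppose that $\mathcal E_k\to0$. Then $x^k\to\mathbf 1$ in mean square, and hence $v^k\to0$ in mean square. By (4), $\lambda^k$ is bounded in mean square. It follows that $\mathbb E\mathcal L_\rho\to0$, a contradiction. ∎

### D. Proof of Corollary 1

For parts (i) and (ii), take $\rho$ to be a large constant times $L\max\{N^2,\sigma^2/(\gamma N\epsilon^2)\}$. Then (10) holds, and (11) gives the claims.

For part (iii), Theorem 2 gives
$$\alpha<3\gamma,\qquad\alpha\gamma\rho^2>L^2N^2/12,\qquad\rho>c_\star LN^2.\tag{29}$$
Let $d=1$, $Z=\Delta/(6\epsilon)$, and $f_n=D_nf$. The convex function $f$ has slope $-\epsilon$ on $(-\infty,Z]$, then has curvature $L/2$ until its slope vanishes, and is zero afterwards. The initial gap of this instance is at most $2\epsilon Z+4\epsilon^2/L\le\Delta$.

While all models are at most $Z$, we have $\mathcal E_k\ge\epsilon^2$, and the input $u^k=(\epsilon/\rho)\mathbf 1$ lies in block $0$. By (21) and the Cauchy–Schwarz inequality, $\max_n|x_n^k|\lesssim k\epsilon/(\gamma\rho)$. Leaving this region therefore takes $\Omega(\gamma\rho\Delta/\epsilon^2)$ iterations. The remaining claims follow from (29) and $\gamma\ge1/N$. ∎

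### E. Proof of Theorem 3

We first show that every pole satisfies $1-|z|^2\gtrsim1/N$. For $\alpha=\gamma=1/N$, (15) and Step 5 of Appendix A show that every zero of $\mathcal D$ has $p_0\ge\gamma(1+\tau_0^2)$ and $|\psi|\lesssim N$. Write a corresponding solution as $s=-s_1+is_2$. Then $s_1>0$, $|s|\lesssim N$, and
$$1-|z|^2=\frac{4s_1}{(1+s_1)^2+s_2^2}.$$
The claim is immediate if $s_1\ge N/4$. Otherwise, the imaginary part of $\psi(s)=-p_0\pm i\tau_0$ gives $|s_2|\le\frac43|\tau_0|$. The real part then gives
$$s_1\ge p_0-\frac\alpha2(1+s_2^2)\ge\frac{1+s_2^2}{16N},$$
and the claim follows again.

Thus all poles lie in $|z|\le1-2\delta_0$ for some $\delta_0\asymp1/N$. On each block, the functions $B^{-1}$, $W$ and $W/(z-1)$ have a common denominator with at most four zeros $z_i$. Multiplying by $\prod_i\frac{z-z_i}{1-\bar z_iz}$ makes them analytic in the unit disc and preserves their norms on the unit circle. Each factor has modulus at least $1/3$ for $1-\delta_0\le|z|\le1$.

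By subharmonicity, the supremum and root-mean-square norms of these functions on every circle of radius in $[1-\delta_0,1]$ are at most $3^4$ times those on the unit circle. Hence Lemma 1 also holds for the weighted sums
$$[a]=\sum_{k<K}\omega^k\,\mathbb E\|a^k\|^2,\qquad1\le\omega\le(1-\delta_0)^{-2}.$$

Take $\omega=(1-m\eta/4)^{-1}$. This is admissible for large $C$, because $m\eta\le L\eta\lesssim1/(CN)$. Since $\beta=1/(2N)$, the estimate (25) also holds with these weights.

In (23), apply the PL inequality to half of the negative term, multiply by $\omega^{k+1}$, and sum. This gives the weighted form of (24). The rest of Appendix B is unchanged, with $\sum_{k<K}\omega^k$ in place of $K$. Therefore
$$\sum_{k<K}\omega^k\mathcal E_k\lesssim\frac\Delta\eta+\frac{L\eta\sigma^2}N\sum_{k<K}\omega^k.$$
Divide by $2m\sum_{k<K}\omega^k$, and note that $\sum_{k<K}\omega^k\gtrsim e^{m\eta K/4}/(m\eta)$. The PL inequality then gives the result. ∎

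### F. Proof of Theorem 4

We have $\pi_n\asymp1/N$, and the heads and the tails each carry total weight $1/2$. The singular value decomposition of $P_h$ gives the blocks (13). There may also be one-dimensional blocks, which are diagonal entries of the block with $c=0$. Every block other than block $0$ has $S\ge\sqrt\mu$. Hence Appendix A proves parts (i) and (iii) of Lemma 1 with $\mu^{-1/2}$ in place of $N$.

For part (ii), the unit vector at worker $n$ has squared projection $O(\phi_j(n)^2/N)$ on block $j$. Step 4 bounds $\int\|W\|^2$ by $O(1/(\gamma\mu_j))$ for $j\ge1$. Step 5 bounds it by $O(\gamma^{-3})\le O(1/(\gamma\mu))$ for $j=0$. Since $1/\mu\le\Theta$, we get $[w]\lesssim\Theta[u]/(\gamma N)$. The bound $[\dot x]\lesssim[u]/\gamma$ is unchanged, because $\gamma\ge\sqrt\mu\gtrsim1/N$ on connected graphs of bounded degree.

Appendix B now applies with $\kappa'=\kappa(1+L\Theta/\rho)$ in place of $\kappa$. The only new requirement is $\kappa'\nu\Gamma^2\lesssim\delta$. It holds because $\Gamma^2\le4/\mu$, $\Theta\lesssim N/\mu$, $L\le\rho\mu$ and $\nu\le\delta\gamma$. ∎

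## References

[1] A. Elgabli, J. Park, A. S. Bedi, C. Ben Issaid, M. Bennis, and V. Aggarwal, "Q-GADMM: Quantized group ADMM for communication efficient decentralized machine learning," arXiv:1910.10453.

[2] A. Elgabli, J. Park, A. S. Bedi, M. Bennis, and V. Aggarwal, "GADMM: Fast and communication efficient framework for distributed machine learning," *J. Mach. Learn. Res.*, 2020.

[3] C. Ben Issaid, A. Elgabli, J. Park, M. Bennis, and M. Debbah, "Communication efficient distributed learning with censored, quantized, and generalized group ADMM," arXiv:2009.06459.

[4] N. Michelusi, G. Scutari, and C.-S. Lee, "Finite-bit quantization for distributed algorithms with linear convergence," arXiv:2107.11304.

[5] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," *ICML*, 2017.

[6] X. Yi, S. Zhang, T. Yang, T. Chai, and K. H. Johansson, "A primal-dual SGD algorithm for distributed nonconvex optimization," *IEEE/CAA J. Autom. Sinica*, 2022.

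[7] G. Wei, Q. Zhang, H. Wang, Y. Zhang, and X. Zhong, "Windowed and quantized group-based ADMM for distributed optimization in heterogeneous edge networks," arXiv:2609.37069.

[8] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Math. Program.*, 2017.

[9] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," *SIAM J. Optim.*, 2020.

[10] D. Young, "Iterative methods for solving partial difference equations of elliptic type," *Trans. Amer. Math. Soc.*, 1954.

[11] M. Li, D. Sun, and K.-C. Toh, "A majorized ADMM with indefinite proximal terms for linearly constrained convex composite optimization," *SIAM J. Optim.*, 2016.

[12] G. França and J. Bento, "How is distributed ADMM affected by network topology?" arXiv:1710.00889.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, 2016.

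[14] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," *NeurIPS*, 2022.

[15] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[16] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[17] H. Sun and M. Hong, "Distributed non-convex first-order optimization and information processing: Lower complexity bounds and rate optimal algorithms," *IEEE Trans. Signal Process.*, 2019.

[18] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," *NeurIPS*, 2022.

[19] N. Kluger, A. Attia, and T. Koren, "Near-optimal decentralized stochastic convex optimization over networks," arXiv:2606.04757.

[20] M. Sun and K. Yuan, "Accelerated decentralized stochastic gradient descent for strongly convex optimization," arXiv:2606.07496.

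[21] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *IEEE Trans. Signal Process.*, 2022.

[22] K. Huang, S. Pu, and A. Nedić, "An accelerated distributed stochastic gradient method with momentum," arXiv:2402.09714.

[23] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.
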